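# Pretokenization Lets Non-Canonical Token Sequences Recover: An Exact Condition and Tight Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Canonical generation rests on a theorem of Chatzi et al. (2025): under BPE, Unigram and WordPiece, appending tokens never turns a non-canonical token sequence into a canonical one. However, deployed tokenizers first split their input with a pretokenizer, and this can break the theorem. We give a necessary and sufficient condition on the pretokenizer for the theorem to hold. We then prove a quantitative version for every regular pretokenizer, bounding the number of tokens a sequence needs to become canonical, if it can do so at all. For the Llama 3 pretokenizer, the worst case is $\Theta(L)$ for WordPiece, $\Theta(\lvert V\rvert)$ for BPE, and $K^{\Theta(L)}$ for Unigram with integer costs up to $K$, where $V$ is the vocabulary and $L$ bounds the token length. For Unigram with exact rational probabilities, there is no bound: we construct a tokenizer for which it is undecidable whether a sequence can become canonical.

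## 1 Introduction

Suppose your LLM provider promises that identical answers will always have identical prices. To keep the promise, it rejects any token that would make the partial output differ from the tokenizer's own encoding of the text so far. You ask for a table with aligned columns, and one row requires a letter, two spaces and a digit:

> `x␣␣0`

The model never writes this row, however often you ask. What stops it?

The provider is using *canonical generation* (Chatzi et al., 2025). The justification for this method is the main theorem of that paper, which states that BPE, Unigram and WordPiece are *non-recovering*: every prefix of a canonical token sequence is canonical. If so, rejecting non-canonical prefixes excludes no output string.

In practice, however, a pretokenizer cuts the text into segments, which are encoded separately. The Llama 3 pretokenizer cuts the row above into four single characters, but it keeps the two spaces together as long as the digit is missing. If `␣␣` is a token, the only canonical way to write the row passes through a non-canonical prefix.

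Chatzi et al. extend their theorem to greedy pretokenizers that are closed under prefix, and point out that practical ones have exceptions. We determine exactly how far the theorem extends, and what replaces it elsewhere.

First, we characterize the pretokenizers for which the theorem holds. Second, we introduce the *recovery length* of a tokenizer, which is zero precisely when the tokenizer is non-recovering, and bound it for every regular pretokenizer. The bounds differ sharply across the three algorithms, and the Llama 3 pretokenizer attains their order of growth. Finally, we show that a Unigram tokenizer with exact probabilities can simulate a counter machine, so no bound holds for all Unigram tokenizers.

**Further related work.** Our results connect to work on canonical sequences and on finite-state descriptions of tokenizers.

Vieira et al. (2025) independently proved non-recovery for BPE. They also show that BPE canonicity can be checked on adjacent pairs, a fact that Hayase et al. (2025) attribute to van Antwerpen and Neubeck. Minixhofer et al. (2026) call non-recovery *prefix consistency*, and represent every tokenizer with this property using context-dependent scores. All three papers observe that pretokenization causes exceptions, and the first two handle them for specific tokenizers. We are not aware of an earlier characterization of the exceptions, or of lower bounds on recovery length.

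Berglund et al. (2024) construct automata for BPE, and Cognetta and Okazaki (2024) construct transducers for BPE and WordPiece. The work closest to our upper bounds is by Nidhögg (2026), who shows that tokenizers with a finite-state verifier are closed under pipeline operations and admit masks without dead ends. Our upper bound for BPE is a standard product construction in this spirit. We add matching lower bounds and treat Unigram, which in general turns out to have no finite-state verifier. Dalirrooyfard and Ye (2026) study the delay of online tokenization, which concerns tokens shared by *all* continuations of a text. Recovery instead asks whether *some* continuation yields the given tokens. Lastly, we borrow the idea of storing counters as irrational rotations from Miller's (2000) work on timed automata.

## 2 Preliminaries

In this section, we fix notation for tokenizers and pretokenizers and recall the results we use.

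**Tokenizers.** A tokenizer $\mathcal T$ has a finite alphabet $\Sigma$, a finite vocabulary $V\supseteq\Sigma$ of non-empty strings of length at most $L$, and an encoder $\mathrm{enc}:\Sigma^*\to V^*$. The decoder $\mathrm{dec}$ concatenates tokens, and $\mathrm{dec}(\mathrm{enc}(\sigma))=\sigma$. We write $s\mid u$ for the concatenation of token sequences.

A sequence $s$ is *canonical* if $s=\mathrm{enc}(\mathrm{dec}(s))$, and *viable* if it is a prefix of a canonical sequence. A tokenizer is *non-recovering* if every viable sequence is canonical. We consider three encoders.

- *WordPiece* repeatedly removes the longest token that is a prefix of the remaining string. We omit continuation markers.
- *BPE* has an ordered list of rules $(t,t')$, each creating a new token $tt'$ from characters or earlier tokens. It starts from single characters and applies the rules in order, each from left to right.
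- *Unigram* has token probabilities $r(t)$ and minimizes the total cost, where $\gamma(t)=-\log_2 r(t)$. Tied tokenizations are compared from the end, and the longer token wins at the first difference. This is the outcome of a Viterbi pass that scans start positions from left to right and updates only on strict improvement.

A Unigram encoder does not change if we multiply all costs by a positive constant, or add a fixed amount for each occurrence of a given character. We can therefore specify it by arbitrary real costs.

We use three facts about these encoders.

**(F1)** All three are non-recovering (Chatzi et al., 2025).

**(F2)** For BPE, a sequence of at least two tokens is canonical if and only if each adjacent pair is canonical (Vieira et al., 2025; Hayase et al., 2025, Proposition 3.4).

**(F3)** For Unigram, each contiguous part of a canonical sequence is canonical. Otherwise, re-encoding that part would give a preferred tokenization of the whole string.

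**Pretokenizers.** A pretokenizer maps each string $\sigma$ to a list $\mathrm{pre}(\sigma)=(\sigma_1,\dots,\sigma_n)$ of non-empty *segments* whose concatenation is $\sigma$. The tokenizer $\mathcal T_{\mathrm{pre}}$ has the encoder
$$\mathrm{enc}_{\mathrm{pre}}(\sigma)=\mathrm{enc}(\sigma_1)\mid\dots\mid\mathrm{enc}(\sigma_n).$$
A pretokenizer is *regular with $N$ states* if an $N$-state nondeterministic automaton accepts exactly the words $\sigma_1\#\cdots\sigma_n\#$ arising in this way, where $\#$ is a new symbol.

**The Llama 3 pretokenizer.** This pretokenizer repeatedly removes the longest match of the first applicable alternative below. Whenever we use it, $\Sigma$ is a fixed alphabet containing ASCII.

```
1  (?i:'s|'t|'re|'ve|'m|'ll|'d)      5  \s*[\r\n]+
2  [^\r\n\p{L}\p{N}]?\p{L}+          6  \s+(?!\S)
3  \p{N}{1,3}                        7  \s+
4  [ ]?[^\s\p{L}\p{N}]+[\r\n]*
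```

We call `\r` and `\n` *line breaks*, and all other whitespace characters *blanks*. The definition combines regular conditions using Boolean operations and quantifiers over positions, so the pretokenizer is regular (Büchi, 1960). Our results for it also hold for the Qwen2.5 pretokenizer, which replaces the third alternative with `\p{N}`.

## 3 Which Pretokenizers Keep a Tokenizer Non-Recovering?

The answer is, up to one exception, those for which shortening the text does not move earlier segment boundaries.

Let $\mathrm{pre}(\sigma)=(\sigma_1,\dots,\sigma_n)$, and let $\rho$ be a proper prefix of $\sigma_n$. Consider the lists
$$\Pi=(\sigma_1,\dots,\sigma_{n-1},\rho),\qquad \Pi'=\mathrm{pre}(\sigma_1\cdots\sigma_{n-1}\rho),\tag{1}$$
where $\rho$ is dropped from $\Pi$ if it is empty.

**Definition 1.** A pretokenizer is *stable* if $\Pi=\Pi'$ for all $\sigma$ and $\rho$, with the following exception. If $\sigma_n=cc$ and $\rho=c$ for a character $c$, the lists need only agree after each entry $cc$ is replaced by two entries $c,c$.

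We prove the following theorem in Appendix A.

**Theorem 1.** *For any pretokenizer, the following are equivalent:*

1. *The pretokenizer is stable.*
2. *$\mathcal T_{\mathrm{pre}}$ is non-recovering for every non-recovering tokenizer $\mathcal T$.*
3. *$\mathcal T_{\mathrm{pre}}$ is non-recovering for every BPE, Unigram and WordPiece tokenizer $\mathcal T$.*

The pretokenizer that never cuts is stable, and so is greedy matching against a prefix-closed set of strings. These are the two cases treated by Chatzi et al. Stability also covers every rule that decides on a cut from the preceding text and the next character.

Closure under prefix, which requires prefixes of single-segment strings to be single segments, does not suffice without greedy matching. For example, grouping digits in threes from the right has this property. It is not stable, since it gives $(1,234)$ and $(123)$.

The example in Section 1 shows that the Llama 3 pretokenizer is not stable either. Nevertheless, its failures are confined to trailing blanks, as we show in Appendix B.

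**Proposition 2.** *Let $\mathcal T$ be non-recovering, let $\mathrm{pre}$ be the Llama 3 pretokenizer, and let $s$ be viable for $\mathcal T_{\mathrm{pre}}$.*

1. *If $\mathrm{dec}(s)$ does not end with a blank, then $s$ is canonical.*
2. *If $\mathrm{dec}(s)$ does not end with a line break followed by one or more blanks, then $s$ can be made canonical by appending at most one token.*

The remaining case is an output that stops inside the indentation of a line. All our lower bounds arise there.

## 4 Bounding Recovery under Regular Pretokenizers

We first bound the number of tokens that recovery can take. We then show that no bound exists for Unigram with exact probabilities, and finally return to canonical generation.

### 4.1 Recovery Length Separates the Three Algorithms

**Definition 2.** The *recovery length* $R(\mathcal T)$ is the least $k$ such that every viable sequence can be made canonical by appending at most $k$ tokens. It is $\infty$ if there is no such $k$.

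In these terms, (F1) states that $R=0$ in the absence of a pretokenizer. The next theorem covers all regular pretokenizers. Its upper bounds are proved in Appendix C and its lower bounds in Appendix D.

**Theorem 3.** *For every regular pretokenizer with $N$ states, and every tokenizer $\mathcal T$ of a type listed below, $R(\mathcal T_{\mathrm{pre}})$ is at most the upper bound. For the Llama 3 pretokenizer, there are tokenizers of each type for which $R(\mathcal T_{\mathrm{pre}})$ is at least the lower bound.*

| Type of $\mathcal T$ | Upper bound | Lower bound |
|---|---|---|
| WordPiece | $L+N$ | $L-1$, for every $L\ge3$ |
| BPE | $N(\lvert V\rvert+1)$ | $m$, with $\lvert V\rvert=8m+2\lvert\Sigma\rvert+7$, for every $m\ge1$ |
| Unigram with costs in $\{1,\dots,K\}$ | $N(18\lvert\Sigma\rvert K)^L$ | $\lfloor (K-3)/4\rfloor^{\lfloor (L-5)/4\rfloor}$, for all $K\ge11$ and $L\ge9$ |

*Moreover, for all three types and every regular pretokenizer, a finite automaton recognizes the viable sequences.*

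Thus, a sequence that cannot be repaired within the stated number of tokens can never be repaired. For the Llama 3 pretokenizer, the worst-case recovery lengths are $\Theta(L)$, $\Theta(\lvert V\rvert)$ and $K^{\Theta(L)}$, respectively.

### 4.2 Recovery Is Undecidable for Unigram

The last row of the table describes log-probabilities stored in fixed precision. In the definition of Unigram used by Chatzi et al., probabilities are exact ratios of counts, and their logarithms need not be commensurable. For such probabilities, we prove the following in Appendix E.

**Theorem 4.** *There is a Unigram tokenizer $\mathcal T$ with rational probabilities such that, under the Llama 3 pretokenizer, $R(\mathcal T_{\mathrm{pre}})=\infty$ and it is undecidable whether a given sequence is viable. Moreover, the canonical sequences of $\mathcal T$ itself, without a pretokenizer, do not form a context-free language.*

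To see the idea, note that a canonical Unigram sequence competes with tokenizations whose boundaries are shifted by a few characters. Each competitor trails by some cost, which changes with every new token and must never become negative. These cost differences act as registers. Integer registers can count for exponentially many steps, and registers with incommensurable increments can store unbounded counters. The pretokenizer makes recovery depend on reaching a second line break, which our vocabulary permits only when the computation halts.

### 4.3 Consequences for Canonical Generation

A sampler that rejects non-canonical prefixes can reach every string exactly when the tokenizer is non-recovering. By Theorem 1, this holds for all tokenizers of the three types exactly when the pretokenizer is stable. If an unreachable string has positive probability under the true distribution, the KL divergence from that distribution to the sampler's is infinite.

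The remedy is to allow a token whenever the extended sequence is viable, and to allow stopping whenever the sequence is canonical. This is the local mask of Vieira et al. (2025), which never increases the KL divergence (their Proposition 3). It can replace the canonicity test in the Gumbel-Max sampler of Chatzi et al.

In the settings of Theorem 3, each viability test takes time independent of the length of the output. By Theorem 4, there is a Unigram tokenizer for which no algorithm computes this mask.

## 5 Discussion and Future Work

We point out some limits of our results and the questions they leave open.

**Vocabularies.** Our lower bounds use a deployed pretokenizer, but their vocabularies are constructed rather than learned from natural text. Trained tokenizers may have much smaller recovery lengths. Proposition 2 shows that, for the Llama 3 pretokenizer, any recovery length above one comes from indentation.

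**Assumptions.** We work with characters, and do not model normalization, special tokens or incomplete UTF-8 sequences. The Unigram lower bounds use exact arithmetic and the tie-breaking rule of Section 2. We do not know whether undecidability can be obtained without relying on ties. Finally, our bounds are tight for a fixed alphabet and pretokenizer, and we leave the optimal dependence on $N$ open.

## 6 Conclusions

We have shown that the non-recovery theorem extends to exactly the stable pretokenizers. For all regular pretokenizers, it extends in a quantitative form, with worst-case recovery lengths that are linear in the token length for WordPiece, linear in the vocabulary size for BPE, and exponential in the token length for fixed-precision Unigram. For Unigram with exact probabilities, recovery can be undecidable.

## Appendix A. Proof of Theorem 1

For a list $\Pi$ of strings, let $\mathrm{enc}(\Pi)$ be the concatenation of the encodings of its entries.

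**(1) implies (2).** Let $s\mid t=\mathrm{enc}_{\mathrm{pre}}(\sigma)$ for a token $t$. It suffices to show that $s$ is canonical. Write $\sigma_n=\rho t$, and take $\Pi,\Pi'$ from Eq. (1). Since $\mathcal T$ is non-recovering, $s=\mathrm{enc}(\Pi)$.

If $\Pi=\Pi'$, we are done. In the exceptional case, $\mathrm{enc}(cc)=c\mid c$, so splitting entries $cc$ does not change the encoding of a list. Hence $s=\mathrm{enc}(\Pi')$ in this case too.

**(2) implies (3).** This follows from (F1).

**(3) implies (1).** Fix $\sigma$ and $\rho$, and write $\sigma_n=\rho\tau$. We use two observations.

(a) If $\mathcal T$ is of one of the three types and $\mathrm{enc}(\sigma_n)$ has a token boundary after $\rho$, then $\mathrm{enc}(\Pi)=\mathrm{enc}(\Pi')$. Indeed, $\mathrm{enc}(\Pi)$ is a prefix of $\mathrm{enc}_{\mathrm{pre}}(\sigma)$ by (F1), so it is canonical by (3).

(b) Suppose two different lists have the same concatenation, and let $w$ be the longer of their first differing entries. Any tokenizer that encodes $w$ as one token encodes the lists differently, because only one of the two encodings has a boundary inside this occurrence of $w$.

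*Step 1: $\rho$ is empty.* If $\Pi\ne\Pi'$, take $w$ from (b). WordPiece with vocabulary $\Sigma\cup\{w\}$ then contradicts (a), so $\Pi=\Pi'$. By iteration, every initial sublist of a value of $\mathrm{pre}$ is itself a value of $\mathrm{pre}$.

*Step 2: $\rho$ is non-empty, and $\lvert\rho\rvert=1$ or $\lvert\tau\rvert=1$.* Replace every entry equal to $\sigma_n$ in $\Pi$ and $\Pi'$ by the entries $\rho,\tau$, obtaining $\widehat\Pi$ and $\widehat\Pi'$. Suppose these lists differ, and take $w$ from (b). Then $w\neq\sigma_n$.

If $\lvert\tau\rvert=1$, use WordPiece with vocabulary $\Sigma\cup\{\rho,w\}$. Otherwise, $\lvert\rho\rvert=1$, and we use Unigram with vocabulary $\Sigma\cup\{\tau,w\}$ and unit costs. In both cases, every token encodes to itself and $\sigma_n$ is not a token. Moreover, $\mathrm{enc}(\sigma_n)=\rho\mid\tau$, by longest match in the first case and by tie-breaking in the second. By (a),
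$$\mathrm{enc}(\widehat\Pi)=\mathrm{enc}(\Pi)=\mathrm{enc}(\Pi')=\mathrm{enc}(\widehat\Pi'),$$
which contradicts (b). Hence $\widehat\Pi=\widehat\Pi'$.

If $\rho=\tau$, this is the exception in Definition 1. Suppose instead that $\rho\ne\tau$ and $\Pi\ne\Pi'$. At the first difference, one list must have $\sigma_n$ and the other $\rho$. The entry after this $\rho$ cannot be $\sigma_n$, whose replacement starts with $\rho\ne\tau$, so it is $\tau$.

Cut the two lists after these entries $\sigma_n$ and $\tau$. The last entry of $\Pi$ is $\rho$, which equals neither, so the retained part of $\Pi$ is an initial sublist of $\mathrm{pre}(\sigma)$. By Step 1, both retained lists are values of $\mathrm{pre}$. They differ but spell the same string, a contradiction.

*Step 3: $\lvert\rho\rvert\ge2$.* Delete the characters of $\tau$ one at a time from the end. Each deletion is a non-exceptional instance of Step 2, so $\Pi=\Pi'$. ∎

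## Appendix B. Proof of Proposition 2

Let $z$ have first segment $\alpha$, and let $z'$ be a non-empty prefix of $z$. We claim that
$$\text{the first segment of }z'\text{ is the shorter of }\alpha\text{ and }z',\tag{2}$$
unless $z'$ consists of whitespace and ends with a blank. This is trivial for $\lvert z'\rvert=1$, so let $\lvert z'\rvert\ge2$. Alternatives 1–5 have no lookahead, so those that fail on $z$ also fail on $z'$.

Suppose $\alpha$ comes from one of alternatives 1–4. If $z'$ contains $\alpha$, the match is unchanged. Otherwise, the same alternative matches all of $z'$, except that a truncated contraction is matched by alternative 2.

Suppose $\alpha$ comes from one of alternatives 5–7. The match then depends only on the maximal whitespace prefix and on whether a character follows it. It is therefore unchanged if $z'$ contains a non-whitespace character. If $z'$ is whitespace and ends with a line break, alternative 5 matches all of $z'$, and $\alpha$ contains $z'$. This proves the claim.

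Now let $s$ be a prefix of $\mathrm{enc}_{\mathrm{pre}}(\sigma)$, and let $x=\mathrm{dec}(s)$. At each segment start inside $x$, take $z$ and $z'$ to be the remainders of $\sigma$ and $x$. If Eq. (2) holds at all these positions, then $\mathrm{pre}(x)$ is $\mathrm{pre}(\sigma)$ cut off at the end of $x$. In that case $s$ is canonical, because $\mathcal T$ is non-recovering. This proves part 1.

Under the hypothesis of part 2, Eq. (2) can fail only if $z'$ consists of blanks. Such a string is a single segment, so failure means that $\alpha$ is a proper prefix of $z'$. This happens only when alternative 6 leaves out the last blank before a non-whitespace character, and $z'$ ends at that blank.

The next token $t$ of $\mathrm{enc}_{\mathrm{pre}}(\sigma)$ then starts with a non-whitespace character. It lies in a segment from alternatives 1–4, where only the first character can be a blank. Hence $t$ contains no blank, and $s\mid t$ is canonical by part 1. ∎

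## Appendix C. Proof of the Upper Bounds in Theorem 3

**Lemma 5.** *Suppose an automaton with $S$ states accepts the canonical sequences of $\mathcal T$, and $\mathrm{pre}$ is regular with $N$ states. Then $R(\mathcal T_{\mathrm{pre}})<NS$, and a finite automaton accepts the viable sequences of $\mathcal T_{\mathrm{pre}}$.*

*Proof.* Run the two automata together. On a token $t$, the tokenizer's automaton reads $t$ and the pretokenizer's automaton reads its characters. Whenever the former is in an accepting state, allow a silent move that resets it and feeds $\#$ to the latter. Accept when the pretokenizer's automaton accepts.

This product has $NS$ states and accepts exactly the canonical sequences of $\mathcal T_{\mathrm{pre}}$. A sequence is viable if and only if it can lead to a state from which acceptance is reachable. A shortest accepting path from that state has fewer than $NS$ transitions. ∎

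**BPE.** By (F2), it suffices to remember the last token. Including the initial state, $S=\lvert V\rvert+1$.

**WordPiece.** A sequence is canonical for $\mathcal T$ if and only if none of its tokens extends to a longer token using the characters that follow. Remembering the last $L$ tokens suffices to check this, so Lemma 5 gives an automaton for viability.

For the sharper bound, let $s$ be a prefix of $\mathrm{enc}_{\mathrm{pre}}(\sigma)$ covering $n$ characters. If $\lvert\sigma\rvert\le n+L$, we are done. Otherwise, follow an accepting path of the pretokenizer's automaton through character $n+L$, and complete it with fewer than $N$ symbols.

The resulting string $\sigma'$ has length below $n+L+N$. It shares with $\sigma$ its first $n+L$ characters and the segment boundaries between them. Each WordPiece choice depends only on the next $L$ characters and the boundaries between them, so $\mathrm{enc}_{\mathrm{pre}}(\sigma')$ starts with $s$.

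**Unigram.** We store cost differences, as in the determinization of weighted automata (Mohri, 1997). Let $s$ be canonical for $\mathcal T$ and cover $n$ characters, and let $f(i)$ be the minimum cost of the first $i$ characters. The state consists of the last $l=\min(n,L)$ characters and the numbers
$$\delta_i=K-f(i)+f(i-1),\qquad n-l<i\le n.$$

Given a token $t$, the state determines $f(n-l),\dots,f(n+\lvert t\rvert)$ up to a common additive constant, by the Viterbi recurrence. The sequence $s\mid t$ is canonical exactly when $t$ is the longest final token attaining $f(n+\lvert t\rvert)$. Hence the state and $t$ determine both the validity of the transition and the next state.

Each $\delta_i$ is a non-negative integer, since single characters cost at most $K$. Let $p$ be the last token boundary of $s$ at or before $n-l$. Then $f(n-l)\le f(p)+LK\le f(n)+LK$, which gives $\sum_i\delta_i\le2LK$. There are at most $(2\lvert\Sigma\rvert)^L$ strings of length at most $L$, so
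$$S\le(2\lvert\Sigma\rvert)^L\binom{2LK+L}{L}\le(2\lvert\Sigma\rvert)^L\big(\mathrm e\,(2K+1)\big)^L\le(18\lvert\Sigma\rvert K)^L.$$
Lemma 5 completes the proof. ∎

## Appendix D. Proof of the Lower Bounds in Theorem 3

Here $\mathrm{pre}$ is the Llama 3 pretokenizer. We write $\mathsf n$ for `\n`, and $a,b,g$ for three distinct blanks, such as space, tab and form feed.

**Lemma 6.** *Suppose $\mathrm{dec}(s)$ is $\mathsf n$ followed by blanks, and the first token of $s$ has at least two characters.*

1. *If $s\mid u$ is canonical for $\mathcal T_{\mathrm{pre}}$, then $u$ has a prefix $u'$ ending with a line break such that $s\mid u'$ is canonical for $\mathcal T$.*
2. *If $s\mid u$ is canonical for $\mathcal T$ and $\mathrm{dec}(u)$ is whitespace ending with $\mathsf n$, then $s\mid u$ is canonical for $\mathcal T_{\mathrm{pre}}$.*

*Proof.* Alternatives 1–4 fail on a string that starts with $\mathsf n$. Its first segment is therefore its longest whitespace prefix ending with a line break. In part 1, this segment contains the first token, so it ends at a later line break, which lies beyond $\mathrm{dec}(s)$. Its encoding is the required $s\mid u'$. In part 2, the segment is the whole string. ∎

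### D.1 WordPiece

Take
$$V=\Sigma\cup\{\mathsf na\}\cup\{\mathsf na^jc:1\le j\le L-2,\ c\in\Sigma\setminus\{a\}\},$$
and let $s$ be the token $\mathsf na$. The encoding of $\mathsf na^{L-1}\mathsf n$ starts with $s$, so $s$ is viable by Lemma 6.

Conversely, take $u'$ from part 1 of that lemma. The string $\mathrm{dec}(s\mid u')$ starts with $\mathsf na^jc$ for some $c\ne a$. We must have $j\ge L-1$, since otherwise the first token would be longer. Thus $u'$ contains at least $L-2$ tokens $a$ and one further token. ∎

### D.2 BPE

Let $A_i=ba^i$ for $i\ge0$. Let $B_0=b\mathsf n$, and $B_i=A_ig$ for $i\ge1$. The rule list opens with $(g,g)$, followed by $(g,c)$ for every character $c\notin\{g,b\}$. Stages $i=0,\dots,m$ come next, each with these rules in order:

1. $(A_i,g)$, replaced by $(b,\mathsf n)$ if $i=0$;
2. $(B_i,B_i)$;
3. $(B_i,A_i)$;
4. $(A_i,a)$;
5. $(g,A_i)$, $(g,B_iB_i)$, $(g,B_iA_i)$ and, if $i\ge1$, $(g,B_{i-1})$.

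The last rule is $(\mathsf n,B_m)$. In total, $\lvert V\rvert=8m+2\lvert\Sigma\rvert+7$. Let $s$ be the token $\mathsf nB_m$.

*The sequence $s$ is viable.* Run BPE on $\mathsf nB_mB_{m-1}\cdots B_0$. No opening rule applies, since every $g$ is followed by $b$. At the start of stage $i$, each $B_j$ with $j<i$ is one token, and every other $B_j$ is $A_i$ followed by single characters.

Indeed, rule 1 completes $B_i$, rules 2 and 3 do not apply, and rule 4 extends all remaining copies of $A_i$. No rule in group 5 applies, because no $A_i$ remains and $B_{i-1}$ is now preceded by the token $B_i$. The final encoding is $s\mid B_{m-1}\mid\dots\mid B_0$, and Lemma 6 applies.

*The continuation is forced.* Let $1\le i\le m$, and let $t$ be $B_i$ or, if $i=m$, possibly $\mathsf nB_m$. We show that if $t\mid t'$ is canonical, then $t'=B_{i-1}$.

Run BPE on $tt'$. No rule may merge across the boundary between $t$ and $t'$. The token to the left of this boundary is $g$ until rule 1 of stage $i$ turns it into $B_i$. Call the token to the right the *head*. The opening rules force the head to be $b=A_0$.

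Suppose the head is $A_j$ at the start of a stage $j<i$. After rule 4, it is one of
$$A_j,\qquad B_jB_j,\qquad B_jA_j,\qquad B_j,\qquad A_{j+1}.$$
In the first three cases, group 5 merges across the boundary. In the fourth, the head never grows to the right again. If $j<i-1$, stage $j+1$ merges it with $g$, so this case requires $j=i-1$ and gives $t'=B_{i-1}$.

It remains to exclude that the head is $A_i$ at the start of stage $i$. After rule 1 it would be $B_i$ or $A_i$, and rule 2 or rule 3, respectively, would merge across the boundary.

By (F2), any $u'$ in part 1 of Lemma 6 must therefore follow $B_{m-1},B_{m-2},\dots$. The first line break occurs in $B_0$, so $u'$ has at least $m$ tokens. ∎

### D.3 Unigram tokenizers simulate register programs

A *program* is a finite directed graph without self-loops, possibly with parallel edges, with a start state and a halting edge $h$. It has $D$ real registers, initially zero, and a bound $C\ge1$. Each edge adds a vector in $[-C,C]^D$ to the registers, and may be taken only if they all stay in $[0,C]$. A *run* is a permitted path from the start state in which $h$ can occur only last.

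Represent a configuration by a vector with two coordinates $y$ and $C-y$ for each register $y$, and one indicator coordinate for each state. Let $k$ be the dimension and $x_0$ the initial vector. Each edge $e$ adds a fixed vector $v_e\in[-C,C]^k$, which has $-1$ at its source state and $+1$ at its target state.

A word $e_1\cdots e_n$ of edges, with $h$ at most last, is then a run if and only if
$$x_i:=x_0+v_{e_1}+\dots+v_{e_i}\ge0\quad\text{for all }i\le n.\tag{3}$$
In that case, all $x_i$ lie in $[0,C]^k$.

**The tokenizer.** Choose distinct words $\mathrm{code}(e)\in\{a,b\}^\ell$ for the edges, with $\ell\ge2$. For an additional symbol $*$, set $\mathrm{code}(*)=\mathsf na^{\ell-1}$. For $e$ an edge or $*$, define
$$P_{e,j}=\mathrm{code}(e)\,a^{k-j},\qquad Q_e=P_{e,0},\qquad B_e=\begin{cases}Q_e\,g&\text{if }e\ne h,\\ Q_e\,\mathsf n&\text{if }e=h.\end{cases}$$
Each $B_e$ has length $m=\ell+k+1$. The vocabulary consists of the following pairwise distinct strings, where $1\le j\le k$.

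| Family | Tokens | Cost |
|---|---|---|
| Blocks | $B_e$, for an edge $e$ | $0$ |
| Start | $B_*$ | $0$ |
| Stubs | $Q_e$, for $e$ an edge or $*$ | $1$ |
| Entries | $P_{*,j}$ | $x_0(j)$ |
| Bridges | $a^jgP_{e,j}$, for an edge $e$ | $v_e(j)$ |
| Exits | $a^jg$ and $a^j\mathsf n$ | $0$ |
| Characters | $c\in\Sigma\setminus\{g\}$ | $C+1$ |
| Guards | $gt$, for $t$ in one of the six preceding rows | $\gamma(t)-1$ |
| Powers of $g$ | $g,\ gg,\ ggg$ | $C+1,\ -3,\ -4$ |

The guards and the powers of $g$ ensure that only blocks can follow blocks.

**Lemma 7.** *If $e\ne h$ is an edge or $*$, and $B_e\mid t$ is canonical, then $t$ is a block.*

*Proof.* For every other $t$, we exhibit a preferred tokenization.

- If $gt$ is a guard, or $t=gg$, then $Q_e\mid gt$ has the same cost and a longer last token.
- If $t=gt'$ is a guard, then $Q_e\mid gg\mid t'$ costs $\gamma(t')-2<\gamma(t)$.
- If $t=g$, then $Q_e\mid gg$ costs $-2<C+1$.
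- If $t=ggg$, then $Q_e\mid gg\mid gg$ costs $-5<-4$. ∎

The entries, bridges and exits enforce Eq. (3).

**Lemma 8.** *Let $e_1\cdots e_n$ be a word of edges with $h$ at most last. Then $B_*\mid B_{e_1}\mid\dots\mid B_{e_n}$ is canonical if and only if the word is a run.*

*Proof.* Suppose $x_i(j)<0$. The string $B_*B_{e_1}\cdots B_{e_i}$ can be tokenized as
$$P_{*,j}\mid a^jgP_{e_1,j}\mid\dots\mid a^jgP_{e_i,j},$$
followed by an exit. This costs $x_i(j)<0$, whereas $B_*\mid B_{e_1}\mid\dots\mid B_{e_i}$ costs zero. By (F3), the full sequence is not canonical.

Conversely, suppose the word is a run. Identify positions in the string with lengths of prefixes, and let $p_i=(i+1)m$ for $0\le i\le n$. Define a potential with values in $[0,C]$ by
$$\varphi(p_i-1)=1,\qquad\varphi(p_i-1-j)=x_i(j)\quad(1\le j\le k),$$
and $\varphi=0$ elsewhere. In particular, $\varphi(0)=\varphi(p_i)=0$. We claim that any token occurring between positions $p$ and $q$ costs at least $\varphi(q)-\varphi(p)$.

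Apart from the initial $\mathsf n$, the characters $g$ and $\mathsf n$ occur exactly at the ends of $B_*,B_{e_1},\dots,B_{e_n}$, and a second $\mathsf n$ can occur only last. This leaves the following occurrences.

- A block or the start token has potential zero at both ends, and costs $0$.
- A stub runs from $p_i-m$ to $p_i-1$, and costs $1$.
- An entry runs from $0$ to $p_0-1-j$, and costs $x_0(j)$.
- A bridge runs from $p_{i-1}-1-j$ to $p_i-1-j$. It contains the code of $e_i$, so it costs $v_{e_i}(j)=x_i(j)-x_{i-1}(j)$.
- An exit runs from $p_i-1-j$ to $p_i$, and costs $0\ge-x_i(j)$.
- A single character or a two-character guard costs at least $C$.
- In a longer guard $gt$, the token $t$ is not a block and starts at some $p_{i-1}$. By the cases above, $t$ is a stub. The guard thus runs from $p_{i-1}-1$ to $p_i-1$, and costs $0$.
- The tokens $gg$ and $ggg$ do not occur.

This proves the claim. By telescoping, every tokenization costs at least zero, so our sequence has minimum cost. No token longer than $m$ occurs in the string, so our sequence also wins all ties. ∎

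**Lemma 9.** *Let $e_1\cdots e_n$ be a run without $h$, and let $s=B_*\mid B_{e_1}\mid\dots\mid B_{e_n}$. Then $s$ is viable for $\mathcal T_{\mathrm{pre}}$ if and only if the run extends to one ending with $h$. In that case, the number of tokens needed to make $s$ canonical equals the least number of additional edges.*

*Proof.* An extension ending with $h$ gives a canonical completion by Lemma 8 and part 2 of Lemma 6.

Conversely, given a canonical completion, take $u'$ from part 1 of Lemma 6. By (F3) and Lemma 7, its tokens are blocks up to and including the first $B_h$. This token must occur, since no other block contains a line break. By (F3) and Lemma 8, these blocks extend the run. ∎

### D.4 Unigram with integer costs

Let $C,D\ge1$ be integers. Consider the program with states $q_0,\dots,q_{D+1}$, start state $q_1$, and the following edges, for $1\le i\le D$:

- $q_i\to q_0$ adds $1$ to register $i$;
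- $q_i\to q_{i+1}$ subtracts $C$ from register $i$;
- $q_0\to q_1$ changes nothing.

The halting edge is $q_D\to q_{D+1}$. Exactly one edge is permitted at each step, and the registers count in base $C+1$. The program therefore visits $q_1$ with all $(C+1)^D$ integer register values before it halts. Applying Lemma 9 to the empty run gives $R(\mathcal T_{\mathrm{pre}})\ge(C+1)^D$.

Here $k=3D+2$, and there are $2D+1$ edges, so $\ell=D+1$ suffices. All tokens have length at most $m+1=4D+5$.

Now add $C+2$ to the costs for each occurrence of $g$ or $\mathsf n$. Every token of non-positive cost contains such a character, and all costs other than those of $gg$ and $ggg$ were at least $-C-1$. No token contains more than three such characters. The new costs therefore lie in $\{1,\dots,4C+7\}$. Choosing $C=\lfloor(K-7)/4\rfloor$ and $D=\lfloor(L-5)/4\rfloor$ proves the bound. ∎

## Appendix E. Proof of Theorem 4

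A counter machine has finitely many non-negative integer counters and one halting instruction. Every other instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. There is a fixed machine for which it is undecidable, given $n$, whether it halts when started with $n$ in the first counter and zero in the others (Minsky, 1967). We simulate this machine by a program with $C=1$.

**Integer counters.** Let $\theta=\log_2(3/2)$, an irrational number in $(0,1)$. A register $y\in[0,1]$ represents the unique integer $\nu$ with $y\equiv\nu\theta\pmod 1$. We implement three operations, each as a pair of parallel edges.

- To increment, add $\theta$ or $\theta-1$. At least one of the edges is permitted.
- To decrement, add $-\theta$ or $1-\theta$. At least one of the edges is permitted.
- To test that $\nu=0$, add $1$ or $-1$. An edge is permitted exactly when $y\in\{0,1\}$, that is, when $\nu=0$, and it leaves $\nu$ unchanged.

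For the non-zero branch of an instruction on $\nu$, we use an auxiliary counter $\zeta$, initially zero:

1. Decrement $\nu$.
2. Any number of times, decrement $\nu$ and increment $\zeta$. Then test that $\nu=0$.
3. Any number of times, increment $\nu$ and decrement $\zeta$. Then test that $\zeta=0$.

This sequence can be completed if and only if initially $\nu\ge1$. Every completion lowers $\nu$ by one and restores $\zeta=0$. Hence only the correct branch of each instruction can be completed.

The halting instruction becomes the edge $h$, and we insert idle edges where needed to avoid self-loops. At the start state, we add a cycle that increments the first counter, and an idle edge to the machine's first instruction.

**Undecidability.** Let $\mathcal T$ be the tokenizer built from this program in Appendix D.3. Given $n$, choose a run that takes the initial cycle $n$ times and then enters the machine, and let $s_n$ be its token sequence. We can compute $s_n$, because register values are logarithms of rational numbers and can be compared exactly. By Lemma 9, $s_n$ is viable if and only if the machine halts on $n$.

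**Rational probabilities.** All costs lie in $\mathbb Z+\theta\mathbb Z$, so the weights $2^{-\gamma(t)}$ are rational. Multiply them by $\varepsilon^{\lvert t\rvert}$, with a rational $\varepsilon>0$ small enough that their sum is below one. Pick a character $c\notin\{a,b,g,\mathsf n\}$. It occurs only in the tokens $c$ and $gc$, once in each. Multiply these two weights by the common rational factor that makes the total equal to one. Neither operation changes the encoder.

**The remaining claims.** The encoder $\mathrm{enc}_{\mathrm{pre}}$ is computable in exact rational arithmetic. If $R(\mathcal T_{\mathrm{pre}})$ were finite, we could decide viability by trying all continuations up to that length. Hence $R(\mathcal T_{\mathrm{pre}})=\infty$.

Finally, by (F3) and Lemmas 7 and 8, the machine halts on $n$ exactly when some canonical sequence of $\mathcal T$ starts with $s_n$ and ends with $B_h$. Emptiness of the intersection of a context-free language with a regular language is decidable. The canonical sequences of $\mathcal T$ therefore cannot form a context-free language. ∎
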